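# Blind source separation for non-stationary random fields with data-driven partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate measurements taken over a large region are rarely stationary. Spatial non-stationary source separation (SNSS) exploits this by dividing the domain into sub-domains and jointly diagonalizing their local covariance matrices. The theory treats the partition as fixed, whereas in practice it is drawn after inspecting the data. We determine what this costs for spatially dependent Gaussian fields. Taking the best-scoring of $2^h$ partitions can raise the mean squared error from order $1/n$ to order $h/n$, even when every candidate has connected sub-domains and is identifiable, and this order is sharp. The loss disappears if the partition is drawn with probability proportional to $\exp(\beta\cdot\text{score})$, for a smooth affine invariant score and $\beta$ below a constant. The root-$n$ rate then holds conditionally on the outcome, whatever the number and shape of the candidates. If $\beta\to0$, however slowly, the limiting distribution is that of a partition fixed in advance, while the selection is nearly optimal among $\exp(o(\beta n))$ candidates. The rate and the limiting distribution also hold for partitions drawn by hand from a randomized map of Mahalanobis distances.

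## 1 Introduction

In multivariate geostatistics a $p$-variate random field is observed once, at locations $s_1,\dots,s_n$ of a domain $\mathcal S\subset\mathbb R^d$. Modeling all its cross-covariances is difficult. Spatial blind source separation [1, 2] avoids this task by writing
$$x(s)=Az(s)+\mu,$$
where the entries of $z$ are uncorrelated stationary fields that can be studied one at a time. Muehlmann, Bachoc and Nordhausen [3] removed the stationarity assumption. Their estimators SNSS.sd, SNSS.jd and SNSS.sjd partition the domain and use the fact that the local covariance matrices of $z$ are diagonal on every sub-domain.

The partition matters, and it is rarely known beforehand. Piccolotto et al. [4] therefore construct it from the observations, by covariance-based regionalization and by drawing on interactive maps. For the related stationary subspace analysis, Saarela et al. [5] recommend partitions that maximize the differences between regions. But diagonality is only guaranteed for fixed sub-domains. On the set where $z_1(s)z_2(s)>0$, for instance, two independent fields appear positively correlated. Lewis [6] raised a similar concern about estimated volatility regimes in econometrics. The available distribution theory assumes fixed kernels [2] or fixed blocks of a finitely dependent time series [7], and the minimax rates of [8] assume given environments. To our knowledge the effect of choosing the SNSS partition from the data has not been studied.

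Sample splitting is awkward here, since the parts of a single field are dependent. Randomized selection, such as the exponential mechanism [9], is the usual alternative. It is followed either by a correction that conditions on the outcome [10, 11], or by a bound in terms of mutual information [12] or stability [13]. The scores considered below fluctuate on the scale $\sqrt n$, so such bounds are in general negligible only for an inverse temperature $\beta=o(n^{-1/2})$.

We show that for the unmixing matrix $\beta=o(1)$ suffices and no correction is needed. The reason is that an affine invariant score cannot see the sign of a latent field. Given the selected partition, the data therefore remain sign symmetric, and for small $\beta$ their law remains strongly log-concave up to an exponentially small error. Together these two properties keep the off-diagonal elements of the selected covariance matrices of order $n^{-1/2}$.

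Section 2 specifies the model and the estimators. Section 3 studies three ways of choosing the partition and contains the main result, Proposition 2. Section 4 gives the example in which maximization fails, and Section 5 concludes. All proofs are in the appendix.

## 2 A non-stationary model with candidate partitions

Let $X$ and $Z$ be the $n\times p$ matrices with rows $x(s_i)^\top$ and $z(s_i)^\top$, where $n>p\ge2$. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

**Definition 1 (Gaussian SNSS model).** The data satisfy $X=ZA^\top+\mathbf 1\mu^\top$ with $A$ invertible. The columns $z_1,\dots,z_p$ of $Z$ are independent, with $z_a\sim N(0,\Sigma_a)$, $\Sigma_a$ positive definite, $\operatorname{tr}\Sigma_a=n$ and $\|\Sigma_a\|\le\rho$.

The trace condition only fixes the scales. The norm condition holds, for example, for uniformly summable covariances. The locations are arbitrary.

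Let $\mathcal P$ be a finite set of *candidates*. A candidate $P$ specifies sub-domains $\mathcal S_1,\dots,\mathcal S_K$ that partition the locations into groups of sizes $n_k\geq 1$, and even kernels $f_1,\dots,f_L$, with $KL\le m$. Different candidates may specify the same objects. For $j=(k,l)$ put
$$(F_j)_{ii'}=\frac n{n_k}\,f_l(s_i-s_{i'})\,I(s_i,s_{i'}\in\mathcal S_k).$$
We assume $\|F_j\|\le\gamma$ for all candidates, with $\gamma\geq1$. This holds when each sub-domain contains a fixed fraction of the locations and the kernels have bounded absolute row sums.

With $H=I_n-\mathbf 1\mathbf 1^\top/n$ and $\hat M=X^\top HX/n$, the standardized data and their local covariance matrices are
$$Y=HX\hat M^{-1/2},\qquad N_j=Y^\top F_jY/n.$$
Note that $Y^\top Y=nI_p$, so $\|N_j\|\le\gamma$. The SNSS.sjd estimator of [3] is $\hat W_P=U\hat M^{-1/2}$, where the orthogonal matrix $U$ is a measurably chosen maximizer of $\sum_j\|\operatorname{diag}(UN_jU^\top)\|_F^2$. Using only the kernel $f_0(s)=I(s=0)$ gives SNSS.jd. If moreover $K=2$, it gives SNSS.sd up to the order and scale of the rows.

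The population quantities are
$$\lambda_{ja}=\frac{\operatorname{tr}(F_j\Sigma_a)}n,\qquad \delta_{ab}^2=\sum_j(\lambda_{ja}-\lambda_{jb})^2,\qquad \delta(P)=\min_{a\ne b}\delta_{ab}.$$
By [3, Proposition 3], candidate $P$ is identifiable exactly when $\delta(P)>0$.

The estimation error is $\Xi_P=J\hat W_PA-I_p$, where $J$ minimizes $\|\Xi_P\|_F$ among matrices with at most one non-zero element in each row and column. The minimum distance index [14] is $\operatorname{MDI}(P)=\|\Xi_P\|_F/\sqrt{p-1}$.

**Definition 2 (Admissible score).** Twice continuously differentiable functions $\psi_P:\mathbb R^{n\times p}\to\mathbb R$, $P\in\mathcal P$, form an admissible score if they satisfy:

**(Invariance)** $\psi_P(YO)=\psi_P(Y)$ for every orthogonal $O$.

**(Smoothness)** $|\psi_P|\le\kappa n$, $\|\nabla\psi_P\|\le\kappa\sqrt n$ and $\|\nabla^2\psi_P\|\le\kappa$ whenever $Y^\top Y=nI_p$.

Derivatives are taken in $\mathbb R^{np}$, and the scaling is that of a sum over $n$ locations. Invariance ensures that the scores are unchanged by affine transformations of the data.

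Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $p,m,\rho,\gamma$ and $\kappa$. In particular, they do not depend on $n$ or $\mathcal P$.

## 3 Three ways of choosing the partition

The three procedures of this section are instances of the following one.

**Definition 3 (Selection at inverse temperature $\beta$).** Given an admissible score, fixed weights $q_P>0$ and $\beta\ge0$, draw $\hat P$ with
$$\Pr(\hat P=P\mid X)=\pi_P=\frac{q_P\exp(\beta\psi_P(Y))}{\sum_{Q}q_Q\exp(\beta\psi_Q(Y))}.$$
For $\beta=\infty$, let $\hat P$ be any maximizer of the score.

The identifiability condition suggests a particular score. Put $w_j=n_k/n$ for $j=(k,l)$, and $K_{ab}=e_ae_b^\top-e_be_a^\top$ for $a<b$. With $[\cdot,\cdot]$ the commutator, the *discriminant score* is
$$\psi_P(Y)=n\det\Big(\tfrac12\sum_jw_j\big\langle[N_j,K_{ab}],[N_j,K_{a'b'}]\big\rangle_F\Big)_{a<b,\ a'<b'}.\tag{1}$$
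It is invariant because orthogonal conjugation acts isometrically on skew-symmetric matrices. It is smooth in the sense of Definition 2 because it is $n$ times a polynomial in the $N_j$ with bounded coefficients. Replacing $N_j$ by $\Lambda_j=\operatorname{diag}(\lambda_{j1},\dots,\lambda_{jp})$ turns the determinant into
$$\Delta(P)=\prod_{a<b}\sum_jw_j(\lambda_{ja}-\lambda_{jb})^2,$$
which is positive exactly for identifiable candidates. For $p=2$, (1) is the sum of the squared eigenvalue gaps of the $N_j$, weighted by sub-domain size.

### 3.1 Maximization of a score

The first proposition gives the worst-case cost of an unrestricted choice.

**Proposition 1.**

**(1)** Every selection rule $\hat P$ with values in $\mathcal P$ satisfies
$$\mathrm E\big[\delta(\hat P)^2\operatorname{MDI}(\hat P)^2\big]\le C\,\frac{1+\log|\mathcal P|}n.$$

**(2)** There are absolute constants $c,h_0,\beta_1>0$ with the following property. Let $N$ be a multiple of $16$ and $n=N^2$. There is a bivariate model on the $N\times N$ grid, with all eigenvalues of $\Sigma_1$ and $\Sigma_2$ in $[c,3]$, such that for each integer $h_0\le h\le n/32$ some set of $2^h$ partitions satisfies the following for SNSS.jd.

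- Every partition has three connected sub-domains, of sizes $n/8$, $3n/8$ and $n/2$, and $\delta(P)=\sqrt3$.
- With the discriminant score, equal weights and any $\beta_1\le\beta\le\infty$,
$$\Pr\big(\operatorname{MDI}(\hat P)\ge c\sqrt{h/n}\big)\ge\tfrac12.$$

Part (1) is a union bound. Part (2) shows that an analyst who only tries to make the eigenvalues distinct can attain it. In that example the root-$n$ rate is lost as soon as $h\to\infty$, and consistency is lost when $h$ is proportional to $n$.

### 3.2 Randomized selection

For a fixed identifiable candidate let $T$ be the $p\times p$ matrix with zero diagonal and
$$T_{ab}=\frac1{\sqrt n\,\delta_{ab}^2}\sum_j(\lambda_{ja}-\lambda_{jb})\,z_a^\top H(F_j-\lambda_{ja}I_n)Hz_b,\qquad a\ne b.\tag{2}$$
This is the usual linear term of a joint diagonalizer, compare [2, 15]. Let $\xi_P$ be a centered Gaussian matrix with the covariance that $T$ has under Definition 1. Its distribution involves neither the score nor the other candidates.

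**Proposition 2.** Consider Definition 3 with any set of candidates, any weights and any admissible score. Let $P$ be a candidate with $\delta(P)\ge\delta>0$, and let $0\le\beta\le c\delta$.

**(1)** The conditional risk satisfies
$$\mathrm E\big[\operatorname{MDI}(P)^2\mid\hat P=P\big]\le\frac C{n\delta^2}.$$

**(2)** For every twice continuously differentiable $\varphi:\mathbb R^{p\times p}\to\mathbb R$ with $\|\nabla\varphi\|\le1$ and $\|\nabla^2\varphi\|\le1$,
$$\Big|\mathrm E\big[\varphi(\sqrt n\,\Xi_P)\mid\hat P=P\big]-\mathrm E\varphi(\xi_P)\Big|\le C_\delta\big(\beta+n^{-1/2}\big),$$
where $C_\delta$ may also depend on $\delta$.

Both statements hold for each such candidate, however unlikely its selection. The case $\beta=0$ is a central limit theorem for the three SNSS estimators with a fixed partition. Part (2) says that the same normal approximation holds after selection whenever $\beta\to0$.

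A small $\beta$ would be of no use if it prevented the selection from finding a good partition. The next proposition shows that it does not.

**Proposition 3.** Use the discriminant score with equal weights and $\beta>0$, and suppose that $n_k\ge\eta n$ for all sub-domains of all candidates.

**(1)** For $t\ge1$, with probability at least $1-Ce^{-t}$,
$$\Delta(\hat P)\ge\max_P\Delta(P)-C\sqrt{\frac{\log|\mathcal P|+t}n}-\frac{\log|\mathcal P|+t}{\beta n}.$$

**(2)** Suppose that at least one candidate has $\delta(P)\ge\delta_0>0$. There are $c',C',\delta'>0$, depending also on $\eta$ and $\delta_0$, such that if $\beta\le c'$ and $1+\log|\mathcal P|\le c'\beta n$, then
$$\Pr\big(\delta(\hat P)<\delta'\big)\le C'e^{-c'\beta n},\qquad \mathrm E\operatorname{MDI}(\hat P)^2\le C'\big(n^{-1}+e^{-c'\beta n}\big).$$

For illustration take $\beta=1/\log n$, which requires no knowledge of the constants. Let $\mathcal P$ contain all partitions of a square grid into $K$ sub-domains with $n_k\ge\eta n$ that cut at most $b=n/\log^3n$ edges. The cut edges and the labels of at most $b+1$ components determine the partition. Hence
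$$\log|\mathcal P|\le b\log(2n+1)+(b+1)\log K=o(\beta n).$$
Suppose that $\max_P\delta(P)$ stays bounded away from zero. Then the selected partition asymptotically attains the largest discriminant, and the estimator has the limiting distribution it would have had if that partition had been fixed in advance.

By comparison, at $\beta=o(n^{-1/2})$ Proposition 3 would only cover $\exp(o(\sqrt n))$ candidates. This is fewer than the number of monotone boundaries crossing the grid.

### 3.3 Free choice from a randomized map

Sampling from Definition 3 may be expensive, and many analysts prefer to draw the regions themselves. The following procedure allows this. Let $y_i^\top$ be the $i$th row of $Y$, so that $\|y_i\|$ is the Mahalanobis distance of $x(s_i)$, and put $\ell(y)=\|y\|^2/(1+\|y\|^2)$.

**Definition 4 (Randomized map).** Given $X$, draw independent marks $B_i\in\{0,1\}$ with log-odds $\beta\ell(y_i)$. The analyst sees the locations and the marks, and chooses a partition and kernels as in Section 2 by an arbitrary rule.

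This is Definition 3 with $\mathcal P=\{0,1\}^n$, equal weights and $\psi_B(Y)=\sum_iB_i\ell(y_i)$, which is admissible with $\kappa=2$. The candidate $B$ specifies whatever the analyst would choose on seeing $B$. Proposition 2 therefore holds conditionally on the map, for every rule, provided that the resulting choice $P$ satisfies $\delta(P)\ge\delta$ and $\beta\le c\delta$. This includes rules designed to bias the estimate.

The map is nevertheless informative. Since $\Pr(B_i=1\mid X)=\frac12+\frac\beta4\ell(y_i)+O(\beta^3)$, it shows the average of $\ell(y_i)$ over any given region with many more than $\beta^{-2}$ locations.

## 4 An example on a regular grid

We now describe the model and the candidates of Proposition 1(2).

**Model.** The variances of $(z_1,z_2)$ are $(3/2,1/2)$ in rows $1,\dots,N/2$ of the grid and $(1/2,3/2)$ in the remaining rows. In each even row up to $N/4$, tile the columns $2,\dots,N-1$ by horizontal pairs of sites, called dominoes. There are $N(N-2)/16$ of them. Within a domino $z_1$ has correlation $r$ and $z_2$ has correlation $-r$, where $r\in(0,1)$ is an absolute constant fixed in the proof. All other correlations vanish.

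**Candidates.** The rows beyond $N/2$ form $\mathcal S_3$, and the rows $N/4+1,\dots,N/2$ belong to $\mathcal S_2$. The first $N/4$ rows are divided as follows.

- The first column belongs to $\mathcal S_1$ and the last column to $\mathcal S_2$.
- The remaining sites of rows congruent to $3$ modulo $4$ belong to $\mathcal S_1$, and those of rows congruent to $1$ belong to $\mathcal S_2$.
- The dominoes are split into $h$ groups whose sizes differ by at most one. For $\sigma\in\{-1,1\}^h$, the left sites of group $i$ go to $\mathcal S_1$ and the right sites to $\mathcal S_2$ if $\sigma_i=1$, and conversely if $\sigma_i=-1$.

Thus $\mathcal S_1$ and $\mathcal S_2$ are interlocking combs. Every domino site has a vertical neighbor in each comb, so all sub-domains are connected. Counting gives $n_1=N/4+N(N-2)/8=n/8$. The variance differences on the three sub-domains are $1$, $1$ and $-1$, so $\delta(P)=\sqrt3$.

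All candidates have the same population matrices. The maximizer therefore fits noise, and the correlations $\pm r$ make that noise mainly off-diagonal. By Propositions 1 and 2, the mean squared error in this example is $O(1/n)$ for $\beta$ below one absolute constant, and of exact order $h/n$ for $\beta$ above another. The upper bound on $\beta$ in Proposition 2 can therefore not be dropped.

## 5 Conclusion

The SNSS partition can be chosen from the same data that are used for separation. Maximizing a score costs a factor $\log|\mathcal P|$ in mean squared error in the worst case. Randomized affine invariant selection retains the root-$n$ rate for a small constant $\beta$, and the limiting distribution for any $\beta\to0$.

Our results concern Gaussian fields, fixed $p$ and $m$, and global maximizers of the joint diagonalization criterion. The constants are not optimized, so the choice of $\beta$ at practical sample sizes needs numerical study. Confidence regions would also require an estimate of the covariance of $\xi_P$, as they do for a fixed partition. Finally, it would be useful to know for which particular families of partitions plain maximization is harmless.

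## Appendix

Put $F_0=I_n$, $\Lambda_0=I_p$ and $M_j=Z^\top HF_jHZ/n$. The matrix $O=M_0^{1/2}A^\top\hat M^{-1/2}$ is orthogonal, and
$$Y=HZM_0^{-1/2}O,\qquad \hat W_PA=UO^\top M_0^{-1/2}.$$
By invariance of the score we may therefore assume that $X=Z$.

Write $z_a=\Sigma_a^{1/2}g_a$, where $g=(g_1,\dots,g_p)$ is standard Gaussian in $\mathbb R^{np}$. Every element $(M_j)_{ab}$ has the form $g_a^\top Bg_b/n$ with $\|B\|\le\rho\gamma$. As $HF_jH-F_j$ has rank at most two and norm at most $2\gamma$, we have $\mathrm EM_j=\Lambda_j+O(1/n)$.

Split $M_j=D_j+R_j$ into its diagonal and off-diagonal parts, and put
$$\alpha^2=\sum_j\|D_j-\Lambda_j\|_F^2,\qquad\varepsilon^2=\sum_j\|R_j\|_F^2.$$
These two sums include $j=0$, and no other sums over $j$ do. For each fixed candidate the Hanson–Wright inequality [16] gives
$$\Pr\big(\alpha+\varepsilon>C(\sqrt{t/n}+t/n)\big)\le Ce^{-t},\qquad t\ge1.\tag{3}$$
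We also use the trivial bounds $\delta(P)\le2\gamma\sqrt m$ and $\|\Xi_P\|_F\le\sqrt p$.

**Lemma 1.** There is $c_1>0$ such that $\delta(P)\ge\delta>0$ and $\alpha+\varepsilon\le c_1\delta$ imply
$$\|\Xi_P\|_F\le C\varepsilon/\delta,\qquad\|\Xi_P-T/\sqrt n\|_F\le C_\delta\,\varepsilon(\alpha+\varepsilon).$$

*Proof.* Put $\varepsilon'=\varepsilon(\alpha+\varepsilon)$. Smoothness of the inverse square root near $I_p$ gives $M_0^{-1/2}=D_0^{-1/2}-R_0/2+O(\varepsilon')$. Hence $N_j=\Gamma_j+S_j$, where
$$\Gamma_j=D_0^{-1}D_j=\Lambda_j+O(\alpha),\qquad S_j=R_j-\tfrac12(R_0\Lambda_j+\Lambda_jR_0)+O(\varepsilon')=O(\varepsilon).$$

Let $\operatorname{off}$ denote the off-diagonal part. The matrix $U$ minimizes $\sum_j\|\operatorname{off}(UN_jU^\top)\|_F^2$. Comparison with $I_p$ and the triangle inequality give, for small $c_1$,
$$C\varepsilon^2\ge\sum_j\|\operatorname{off}(U\Gamma_jU^\top)\|_F^2=\sum_i\sum_{a<b}U_{ia}^2U_{ib}^2\sum_j(\Gamma_{j,aa}-\Gamma_{j,bb})^2\ge\frac{\delta^2}8\sum_i\big(1-\max_aU_{ia}^2\big).$$
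So each row of $U$ is within $C\varepsilon/\delta$ of a signed coordinate vector. By orthogonality these coordinates are distinct. After permuting rows and changing signs, $U=I_p+\Theta$ with $\|\Theta\|\le C\varepsilon/\delta$. Thus $G=UM_0^{-1/2}=D_0^{-1/2}+O(\varepsilon/\delta)$, and taking $J=D_0^{1/2}$ proves the first bound.

In the rest of the proof constants may depend on $\delta$. Put $B_j=UN_jU^\top$. Stationarity under rotations in the plane $(a,b)$ gives
$$\sum_jB_{j,ab}(B_{j,aa}-B_{j,bb})=0.$$
Since $\Theta+\Theta^\top=O(\varepsilon^2)$, we have $B_{j,aa}=\lambda_{ja}+O(\alpha+\varepsilon)$ and
$$B_{j,ab}=S_{j,ab}-(\lambda_{ja}-\lambda_{jb})\Theta_{ab}+O(\varepsilon'),\qquad a\ne b.$$
Therefore $\Theta_{ab}=\delta_{ab}^{-2}\sum_j(\lambda_{ja}-\lambda_{jb})S_{j,ab}+O(\varepsilon')$. Substituting the expression for $S_j$ yields
$$G_{ab}=\Theta_{ab}-\tfrac12R_{0,ab}+O(\varepsilon')=T_{ab}/\sqrt n+O(\varepsilon').$$
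For small $c_1$ the matrix $G$ is close to $I_p$, so the optimal $J$ is diagonal, with $J_{aa}=G_{aa}/\sum_bG_{ab}^2=1+O(\alpha+\varepsilon)$. The diagonal of $JG-I_p$ is then $O(\varepsilon^2)$, and the second bound follows. ∎

### Proof of Proposition 1

*Upper bound.* Lemma 1 and the trivial bounds give $\delta(P)\|\Xi_P\|_F\le C\min(1,\alpha+\varepsilon)$ for every candidate. Apply (3) with $t+\log|\mathcal P|$ in place of $t$ and take a union bound. With probability at least $1-Ce^{-t}$,
$$\max_P\min(1,\alpha+\varepsilon)\le C\sqrt{(t+\log|\mathcal P|)/n}.\tag{4}$$
Integrating this tail bound proves part (1).

*Lower bound.* We use the construction of Section 4, and all constants are absolute. Put $u=\sqrt{h/n}$ and $w(s)=(z_1(s)+\mathrm iz_2(s))^2$. For a domino with left site $s$ and right site $s'$, the variable $w(s)-w(s')$ is centered and has a fourth moment bounded uniformly in $r$. Its real and imaginary parts have variances $10(1-r^2)$ and $6(1+r^2)$. Define
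$$\zeta_i=\frac1{2n}\sum_{(s,s')\text{ in group }i}\big(w(s)-w(s')\big),\qquad\tau=\sum_i\sigma_i\zeta_i,\qquad t_*=\sum_i|\operatorname{Im}\zeta_i|.$$

Each group contains between $n/(64h)$ and $n/(8h)$ independent dominoes. The inequality $\mathrm E|V|\ge(\mathrm EV^2)^{3/2}/(\mathrm EV^4)^{1/2}$ therefore gives $\mathrm Et_*\ge2c_2u$, with $c_2\in(0,1]$ not depending on $r$. Also $\mathrm E\sum_i|\operatorname{Re}\zeta_i|\le C\sqrt{1-r^2}\,u$. Fix $r<1$ so that this is at most $c_2u/200$. Both sums have variance at most $Cu^2/h$. For large $h_0$, Chebyshev's inequality shows that with probability at least $0.9$,
$$t_*\ge c_2u,\qquad\max_\sigma|\operatorname{Re}\tau|\le c_2u/100.\tag{5}$$

Put $\omega_k=N_{k,11}-N_{k,22}+2\mathrm iN_{k,12}$, so that $|\omega_k|\le8$ is the eigenvalue gap of $N_k$. The averages of $w$ over the three sub-domains are $\bar w_1+8\tau$, $\bar w_2-8\tau/3$ and $\bar w_3$. Here the $\bar w_k$ do not depend on $\sigma$, have means $1,1,-1$, and have variances $O(1/n)$.

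By Chebyshev's inequality, with probability at least $0.9$ the quantities $\bar w_k-\mathrm E\bar w_k$, $M_0-I_2$ and the sample mean of $z$ are all $O(n^{-1/2})$. On this event the first and second sample moments of every sub-domain are bounded, because $n_k\ge n/8$. Centering and standardizing thus change the second moments by $O(n^{-1/2})$. Uniformly in $\sigma$,
$$(\omega_1,\omega_2,\omega_3)=\big(1+8\tau,\ 1-\tfrac83\tau,\ -1\big)+O(n^{-1/2}).\tag{6}$$

Assume (5) and (6). Since $n^{-1/2}\le t_*/(c_2\sqrt{h_0})$, each $O(n^{-1/2})$ term is an arbitrarily small multiple of $t_*$ once $h_0$ is large. Neither $\omega_3$ nor $n_1\omega_1+n_2\omega_2$ depends on $\sigma$. Up to an additive term not depending on $\sigma$, the score $\sum_kn_k|\omega_k|^2$ therefore equals
$$\frac{3n}{32}|\omega_1-\omega_2|^2=\frac{32n}3\big|\tau+O(n^{-1/2})\big|^2.$$
Some $\sigma$ has $|\tau|\ge t_*$. Every $\sigma$ with $|\tau|\le t_*/2$ has a score that is lower by at least $\frac{32}3n(0.9^2-0.6^2)t_*^2\ge4c_2^2h$. For $\beta\ge\beta_1=c_2^{-2}$, these candidates have total selection probability at most $2^he^{-4h}<0.1$. Hence, with probability at least $0.7$, (5) and (6) hold and the selected candidate has $|\operatorname{Im}\tau|\ge0.49\,t_*$.

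Up to signs of its rows, $U$ is a rotation with first row $(\cos\theta,\sin\theta)$. The diagonalization criterion equals a constant plus $\frac14\operatorname{Re}(e^{-4\mathrm i\theta}\sum_k\omega_k^2)$, so $4\theta$ is an argument of
$$\sum_k\omega_k^2=3+\tfrac{32}3\tau+\tfrac{640}9\tau^2+O(n^{-1/2}).$$
This number is bounded. As $|\operatorname{Re}\tau|\le1/100$, its imaginary part has modulus at least $9|\operatorname{Im}\tau|-O(n^{-1/2})\ge4t_*$. Consequently
$$4\min(|\sin\theta|,|\cos\theta|)\ge|\sin4\theta|\ge cu.$$
For large $h_0$, every element of $UM_0^{-1/2}=U+O(n^{-1/2})$ thus has modulus at least $cu/8$, and its rows have norm at most $2$. Every multiple of such a row is at distance at least $cu/16$ from both coordinate vectors. This proves part (2). ∎

### Proof of Proposition 2

We use two classical results, for continuously differentiable functions that grow at most polynomially together with their gradients.

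- The Brascamp–Lieb inequality [17]: under a density $e^{-V}$ with $\nabla^2V\succeq I/2$, one has $\operatorname{Var}f\le2\,\mathrm E\|\nabla f\|^2$.
- The Gaussian covariance identity [18]: if $g'$ is an independent copy of $g$ and $g^t=tg+\sqrt{1-t^2}\,g'$, then $\operatorname{Cov}(f_1(g),f_2(g))=\int_0^1\mathrm E\langle\nabla f_1(g),\nabla f_2(g^t)\rangle\,dt$.

A *flip* is a map that replaces one block $g_a$ by $-g_a$. It changes the sign of one column of $Y$ and so leaves all scores unchanged. We call a function *odd* if some flip changes its sign.

**Step 1: truncation.** Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and equal to $0$ on $[2,\infty)$. Put
$$\chi(g)=\chi_0\big(16\|M_0-I_p\|_F^2\big)\,\chi_0\big(\|g\|^2/(2np)\big),\qquad\tilde\psi_Q(g)=\chi(g)\,\psi_Q(Y(g)),$$
with $\tilde\psi_Q=0$ outside the support of $\chi$.

On this support $\|g\|\le C\sqrt n$ and $\|M_0-I_p\|\le1/2$. There the first and second derivatives of $M_0$, and hence of $M_0^{-1/2}$ and $\chi$, are $O(n^{-1/2})$ and $O(n^{-1})$. Those of $Y=HZM_0^{-1/2}$ are consequently $O(1)$ and $O(n^{-1/2})$. By the chain rule, on all of $\mathbb R^{np}$,
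$$|\tilde\psi_Q|\le\kappa n,\qquad\|\nabla\tilde\psi_Q\|\le C\sqrt n,\qquad\|\nabla^2\tilde\psi_Q\|\le C_1.\tag{7}$$
The functions $\tilde\psi_Q$ are invariant under flips.

Define $\tilde\pi_Q$ as in Definition 3, with $\tilde\psi$ in place of $\psi$. Let $\nu$ and $\nu_Q$ be the probability measures whose densities with respect to the standard Gaussian law are proportional to $\tilde\pi_P$ and $\tilde\pi_P\tilde\pi_Q$.

The law of $g$ given $\hat P=P$ has density proportional to $\pi_P$. Both $\pi_P/q_P$ and $\tilde\pi_P/q_P$ lie within a factor $e^{2\kappa\beta n}$ of $1/\sum_Qq_Q$. So this law and $\nu$ both have densities at most $e^{4\kappa\beta n}$. Their densities are proportional on $\{\chi=1\}$, whose complement has Gaussian measure at most $Ce^{-c_3n}$ by (3) and the chi-square tail bound. If $8\kappa\beta\le c_3$, their total variation distance is therefore at most $Ce^{-c_3n/2}$. Since $\|\Xi_P\|_F\le\sqrt p$, it suffices to prove both assertions under $\nu$.

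**Step 2: log-concavity.** Differentiation gives
$$v:=\nabla\log\tilde\pi_P=\beta\Big(\nabla\tilde\psi_P-\sum_Q\tilde\pi_Q\nabla\tilde\psi_Q\Big),\qquad\|v\|\le C\beta\sqrt n,\tag{8}$$
and
$$-\nabla^2\log\tilde\pi_P=-\beta\nabla^2\tilde\psi_P+\beta\sum_Q\tilde\pi_Q\nabla^2\tilde\psi_Q+\beta^2\operatorname{Cov}_{Q\sim\tilde\pi}(\nabla\tilde\psi_Q)\succeq-2C_1\beta I.$$
The covariance term may be large, but it is positive semi-definite. For $\beta\le1/(8C_1)$, the Brascamp–Lieb inequality thus applies to $\nu$ and to every $\nu_Q$. These measures are invariant under flips, so odd functions have mean zero. Under each of them,
$$\mathrm Ef^2\le2\,\mathrm E\|\nabla f\|^2\qquad\text{for odd }f.\tag{9}$$
Applied to the coordinates of $g$, this gives $\mathrm E_\nu\|g\|^2\le2np$. The off-diagonal elements of $M_j$ are odd and have gradients of norm at most $C\|g\|/n$. Hence
$$\mathrm E_\nu\varepsilon^2\le C/n.\tag{10}$$

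**Step 3: the diagonal elements and the risk.** Apply the covariance identity to $\tilde\pi_P$ and $f$, and divide by $\mathrm E\tilde\pi_P$. This gives
$$\mathrm E_\nu f-\mathrm Ef=\int_0^1\mathrm E_\nu\langle v(g),\nabla f(g^t)\rangle\,dt,\tag{11}$$
where on the right $g\sim\nu$ and $g'$ is an independent standard Gaussian vector.

Let $f$ be a diagonal element of $M_j$. Then (8) bounds the right side of (11) by $C\beta$, and $\operatorname{Var}_\nu f\le C/n$ by Step 2. Consequently
$$\alpha\le C_2\beta+\alpha_1,\qquad\mathrm E_\nu\alpha_1^2\le C/n,\tag{12}$$
for some random variable $\alpha_1\ge0$.

Choose $c$ so that $\beta\le c\delta$ implies the restrictions of Steps 1 and 2, as well as $C_2\beta\le c_1\delta/2$. By (10), (12) and Markov's inequality, the event $\mathcal B=\{\alpha+\varepsilon>c_1\delta\}$ satisfies $\nu(\mathcal B)\le C/(n\delta^2)$. Lemma 1 gives
$$\|\Xi_P\|_F^2\le C\varepsilon^2/\delta^2+p\,I(\mathcal B),$$
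and part (1) follows.

On $\mathcal B$ we have $\|T\|_F/\sqrt n\le C_\delta\,\varepsilon\le C_\delta'\,\varepsilon(\alpha+\varepsilon)$. Lemma 1 and the Cauchy–Schwarz inequality therefore also give
$$\mathrm E_\nu\|\sqrt n\,\Xi_P-T\|_F\le C_\delta\sqrt n\,\mathrm E_\nu[\varepsilon(\alpha+\varepsilon)]+\sqrt{np}\,\nu(\mathcal B)\le C_\delta(\beta+n^{-1/2}).\tag{13}$$

**Step 4: removing the selection.** From here on constants may depend on $\delta$. By (2), $T_{ab}=g_a^\top B_{ab}g_b/\sqrt n$ with $\|B_{ab}\|\le C$, so $\nabla T_{ab}$ is linear. Taking $f=\varphi(T)$ in (11) yields
$$|\mathrm E_\nu\varphi(T)-\mathrm E\varphi(T)|\le\sum_{a\ne b}\Big(\mathrm E_\nu|\langle v(g),\nabla T_{ab}(g)\rangle|+\mathrm E_\nu|\langle v(g),\nabla T_{ab}(g')\rangle|\Big).$$
Given $g$, the second inner product is centered Gaussian with standard deviation at most $C\|v\|/\sqrt n\le C\beta$.

For the first inner product, a bound by norms would only give $C\beta\sqrt n$, so we use the symmetry again. Put
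$$u_Q=\langle\nabla\tilde\psi_Q,\nabla T_{ab}\rangle.$$
The flip of $g_a$ is orthogonal, preserves $\tilde\psi_Q$ and changes the sign of $T_{ab}$. Hence $u_Q$ is odd. It vanishes outside the support of $\chi$, and on that support $\|\nabla T_{ab}\|\le C$. By (7),
$$\|\nabla u_Q\|\le\|\nabla^2\tilde\psi_Q\|\,\|\nabla T_{ab}\|+\|\nabla^2T_{ab}\|\,\|\nabla\tilde\psi_Q\|\le C.$$
So (9) gives $\mathrm E_\nu|u_P|\le C$ and $\mathrm E_{\nu_Q}|u_Q|\le C$ for every $Q$. By (8) and the definition of $\nu_Q$,
$$\mathrm E_\nu|\langle v,\nabla T_{ab}\rangle|\le\beta\,\mathrm E_\nu|u_P|+\beta\sum_Q(\mathrm E_\nu\tilde\pi_Q)\,\mathrm E_{\nu_Q}|u_Q|\le C\beta,$$
because the numbers $\mathrm E_\nu\tilde\pi_Q$ sum to one. We have shown that
$$|\mathrm E_\nu\varphi(T)-\mathrm E\varphi(T)|\le C\beta.\tag{14}$$

**Step 5: normal approximation without selection.** We use the standard interpolation argument [19]. Enumerate the off-diagonal elements of $T$ as $T_i$, and put $\Upsilon_{ik}=\frac12\langle\nabla T_i,\nabla T_k\rangle$. Each $T_i$ is harmonic and satisfies $\langle g,\nabla T_i\rangle=2T_i$. Gaussian integration by parts therefore gives
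$$\mathrm E[T_if(T)]=\sum_k\mathrm E[\Upsilon_{ik}\,\partial_kf(T)].$$
In particular, $\mathrm E\Upsilon_{ik}=\operatorname{Cov}(T_i,T_k)$. With $\xi_P$ independent of $g$ and $V_t=\sqrt t\,T+\sqrt{1-t}\,\xi_P$, it follows that
$$\frac d{dt}\mathrm E\varphi(V_t)=\frac12\sum_{i,k}\mathrm E\big[(\Upsilon_{ik}-\mathrm E\Upsilon_{ik})\,\partial_{ik}\varphi(V_t)\big].$$
Each $\Upsilon_{ik}$ is a quadratic form in $g$ whose matrix has norm $O(1/n)$, so its variance is $O(1/n)$. Hence $|\mathrm E\varphi(T)-\mathrm E\varphi(\xi_P)|\le Cn^{-1/2}$. Together with (13) and (14), this proves part (2). ∎

### Proof of Proposition 3

We have $\|N_j-\Lambda_j\|\le C\min(1,\alpha+\varepsilon)$, by smoothness when $\alpha+\varepsilon\le1/2$ and by boundedness otherwise. The determinant in (1) is Lipschitz on bounded sets. By (4), with probability at least $1-Ce^{-t}$,
$$\max_P|\psi_P/n-\Delta(P)|\le C\sqrt{(\log|\mathcal P|+t)/n}.$$
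As in [9], the candidates whose scores are more than $(\log|\mathcal P|+t)/\beta$ below the maximum have total selection probability at most $e^{-t}$. This proves part (1).

Under the assumption of part (2), $\max_P\Delta(P)\ge\Delta_0:=(\eta\delta_0^2)^{p(p-1)/2}$. Take $t=c'\beta n\ge1$ in part (1). The two error terms sum to at most $Cc'$, which is below $\Delta_0/2$ for small $c'$. Every candidate satisfies $\Delta(P)\le C\delta(P)^2$. Hence
$$\delta(\hat P)\ge\delta':=\sqrt{\Delta_0/(2C)}$$
with probability at least $1-Ce^{-c'\beta n}$.

The number $\delta'$ does not depend on $c'$, so we may also require $c'\le c\delta'$, with $c$ from Proposition 2. Apply Proposition 2(1) to each candidate with $\delta(P)\ge\delta'$, and the bound $\|\Xi_P\|_F^2\le p$ to the others. Averaging over $\hat P$ proves the risk bound. ∎
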